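# The Regular Simplex Is Asymptotically the Hardest Dataset for Simultaneous Clustering and Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In simultaneous clustering and training, a dataset is divided among $K$ models and each model is trained on its own part. The division may depend on the labels, so the optimal objective can be small even on data with no structure. We ask which dataset makes it largest. For ridge-regularized homogeneous linear classifiers on $N$ unit-norm instances, we prove that the answer is the regular simplex, up to a factor $1+O_K(N^{-1/3})$, for every $K$ above an absolute constant. This holds for all convex non-increasing losses and all regularization strengths.

The result rests on a sharp partition theorem: any $N$ unit vectors can be divided into $K$ groups whose hard-margin separators have squared norm at most $(1+o(1))N/(K-1)$, averaged over the instances. Nothing is assumed about the dimension or the Gram matrix. We also show that nearly hardest datasets resemble the simplex, and that for $K=2$ the partition theorem fails by a factor of order $N$.

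## 1. Introduction

A mixture of predictors can be trained without a generative model by minimizing the total loss over both the parameters and a partition of the data. Pal et al. (2022) study this for linear regression. The PRESTO framework of Sangani et al. (2023) treats general regularized losses, with mixtures of support vector machines as its first example. Its guarantee compares the returned partition with the optimal one, and does not say how large the optimum is.

The size of the optimum matters because the partition sees the labels. An instance that one model misclassifies can be handed to another, whether or not the data come from a mixture. To interpret a low training objective, one needs to know what value is available on *every* dataset.

### 1.1. Present Work

We determine that value for linear classifiers. Our contributions are as follows.

**A sharp partition theorem.** For every $K\ge K_0$, any $N$ labelled unit vectors can be classified with margin one by $K$ models whose squared norm, averaged over the instances, is at most $(1+o(1))N/(K-1)$. The regular simplex shows that the constant $1/(K-1)$ is exact (Theorem 4).

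**One hardest dataset for all losses.** We deduce the worst-case optimal objective for every convex non-increasing loss and every regularization coefficient. The relative error is uniform in both (Theorem 5).

**Stability.** After few instances are removed, a nearly hardest dataset is nearly centered and has small total squared correlation (Theorem 6).

**The role of $K$.** Some lower bound on $K$ is necessary. With two models, a planar polygon is harder than the simplex by a factor of order $N$ (Proposition 3).

### 1.2. Related Work

**Clustering by minimum loss.** Besides the works above, Ding et al. (2024) and Van Dessel & Glineur (2025) design algorithms for sums of minima. Karnin et al. (2011) study the furthest hyperplane problem, which corresponds to two models $\theta$ and $-\theta$. These works concern optimization on a given input.

**Planks and caps.** The closest earlier result is the complex plank theorem (Ball, 2001; see also Ortega-Moreno, 2021). It yields the right order for our problem, but not the right constant (Section 2.3). Multiple packings of the sphere (Blachman & Few, 1963; Alon et al., 2019) concern one small cap containing several of the given points. We must cover all the points with a fixed number of caps.

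**Paving.** Restricted invertibility (Bourgain & Tzafriri, 1987) and paving (Marcus et al., 2015) produce nearly orthonormal blocks from a Gram matrix of controlled operator norm. We have no control on that norm. Moreover, their two-sided errors are at least of order $K^{-1/2}$, whereas the difference between $K$ and $K-1$ is of relative order $1/K$.

**Borrowed techniques.** Controlling a random matrix by decoupling, diagonal weights and deletion of rows appears in Bourgain & Tzafriri (1987), Tropp (2009) and Rebrova & Vershynin (2018). Our weights come from an online variant of the barrier method (Batson et al., 2012; Lee & Sun, 2015; Cohen et al., 2016). We use random hyperplanes and Gaussian thresholds as in Goemans & Williamson (1995) and Karger et al. (1998). Reserving a few clusters for leftover instances follows the absorbing method (Rödl et al., 2006) in spirit.

## 2. Problem Formulation

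We fix the notation, state the question, and record what follows from the complex plank theorem.

### 2.1. Notations

A dataset $D$ consists of $N\ge2$ instances $(x_i,y_i)$, with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $y_i\in\{\pm1\}$. The dimension is arbitrary, so normalized kernels are included. We identify $D$ with $[N]$ and write $z_i=y_ix_i$ and $z_S=\sum_{i\in S}z_i$. A model $\theta$ *covers* instance $i$ if $\langle\theta,z_i\rangle\ge1$.

The *simplex dataset* $D_\triangle$ has $\langle z_i,z_j\rangle=-1/(N-1)$ for $i\ne j$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms of a matrix. We write $C$ for absolute constants, and $c_K,C_K$ for positive constants depending only on $K$.

### 2.2. Problem Statement

**Training objective.** Let $\ell:\mathbb R\to[0,\infty)$ be convex and non-increasing, and let $\lambda>0$. For homogeneous linear models, the optimum of the objective of Sangani et al. (2023, Eq. (9)), divided by $N$, is
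$$
\mathrm{OPT}_K(D)=\min_{\{S_k,\theta_k\}}\ \frac1N\sum_{k=1}^K\sum_{i\in S_k}\Big[\ell(\langle\theta_k,z_i\rangle)+\lambda\|\theta_k\|^2\Big].
$$
Here $S_1,\dots,S_K$ partition $D$, and empty parts are allowed.

**Question.** What is $\sup_D\mathrm{OPT}_K(D)$, and which datasets come close to it?

We exclude intercepts because they make the question degenerate: two constant predictors fit any dataset once it is split by label. The quantity that governs the answer is the following.

**Definition 1.** The *hard-margin cost* of $S\subseteq D$ is $B(S)=\min\{\|\theta\|^2:\theta\text{ covers all of }S\}$, or $\infty$ if no such $\theta$ exists. The *partition cost* is
$$
\Phi_K(D)=\min_{S_1,\dots,S_K}\ \sum_{k=1}^K|S_k|\,B(S_k).
$$

### 2.3. Connection with the Complex Plank Theorem

Ball (2001) proves the following. For unit vectors $v_i\in\mathbb C^d$ and numbers $t_i\ge0$ with $\sum t_i^2=1$, some unit vector $v$ satisfies $|\langle v,v_i\rangle|\ge t_i$ for all $i$. One complex vector can be replaced by three real models. Both statements below are proven in Appendix A.1.

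**Lemma 2.** *For real unit vectors $z_i$ and numbers $t_i>0$, there are real vectors $\psi_1,\psi_2,\psi_3$ with $\|\psi_j\|^2\le4\sum_it_i^2$ and $\max_j\langle\psi_j,z_i\rangle\ge t_i$ for all $i$.*

**Proposition 3.** *(1) For $K\ge3$, every dataset has $\Phi_K(D)\le4N\big\lceil N/\lfloor K/3\rfloor\big\rceil$.*

*(2) If $N\ge4$ is even and the $z_i$ form a regular polygon centered at the origin, then $\Phi_2(D)\ge N^3/\pi^2$.*

## 3. The Hardest Dataset

We state the results first and then outline the construction of the partition.

### 3.1. Characterization of the Worst Case

**Theorem 4.** *There is an absolute constant $K_0$ such that, for every $K\ge K_0$ and every dataset,*
$$
\Phi_K(D)\le\frac{N^2}{K-1}+C_KN^{5/3}.
$$
*For every $K\ge2$, the simplex satisfies $\Phi_K(D_\triangle)\ge N(N-1)/(K-1)$.*

To pass to general losses, put $h(b)=\min_{t\ge0}[\ell(t)+bt^2]$ for $b>0$. For the hinge loss, $h(b)=b$ when $b\le1/2$ and $h(b)=1-1/(4b)$ otherwise.

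**Theorem 5.** *Let $K\ge K_0$ and $b=\lambda(N-1)/(K-1)$. Then*
$$
h(b)\le\mathrm{OPT}_K(D_\triangle)\le\sup_D\mathrm{OPT}_K(D)\le\big(1+C_KN^{-1/3}\big)\,h(b),
$$
*where $C_K$ depends on neither $\ell$ nor $\lambda$.*

**Theorem 6.** *Let $K\ge K_0$ and $\epsilon\ge N^{-1/3}$. If $\Phi_K(D)\ge(1-\epsilon)N^2/(K-1)$, then some $L\subseteq D$ satisfies*
$$
|D\setminus L|+\|z_L\|^2+\sum_{i\ne j\in L}\langle z_i,z_j\rangle^2\le C_K\,\epsilon N.
$$

With $L=D$, the left side is $N/(N-1)$ for the simplex. It is $N$ for an orthonormal basis and for a cross-polytope. The lower bounds in Theorems 4 and 5 are proven in Appendix A.1, and the remaining claims in Appendix A.6.

### 3.2. Construction of the Partition

A uniformly random partition does not work. It can put $z$ and $-z$ in one cluster, and even small correlations cause a second-order loss. We construct a partition in which every departure from the simplex brings a gain larger than the loss it causes. Let $s=N/K$.

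**Outline of the construction.**

1. Remove, one at a time, any clusters of size $s$ whose cost is below $s$ by a fixed factor.
2. Split the rest into a small *heavy* set and a *light* set whose Gram matrix has norm much less than $K$ (Appendix A.3).
3. Partition the light set at random, using random hyperplanes to favor positively correlated pairs. Then discard a few instances from each cluster (Appendix A.4).
4. Cover the heavy and discarded instances with sixteen of the models, moving each orthogonally to its own cluster (Appendix A.5). If these instances are numerous, use Lemma 2 instead.

**Controlling the discarded instances.** The gain in Step 3 scales with the squared Frobenius norm of the off-diagonal Gram matrix. The number of discarded instances must therefore scale in the same way, with no logarithmic factor and no term proportional to $N$. The next lemma provides this (proven in Appendix A.2).

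**Lemma 7.** *Let $M$ be symmetric with zero diagonal. Let $S$ contain each index $i$ independently with probability $\pi_i$, where $\|M\|\max_i\pi_i\le1/32$. There are weights $\delta_i\ge0$, depending on $S$, such that*
$$
|y^\top My|\le\sum_{i\in S}\big(\tfrac18+\delta_i\big)y_i^2\quad\text{for all }y\text{ supported on }S,\tag{1}
$$
*and $\delta(S):=\sum_{i\in S}\delta_i$ satisfies $\mathbb E\,\delta(S)\le192\sum_{i,j}\pi_i\pi_jM_{ij}^2$.*

**Discussion of the guarantee.** Theorem 5 holds for every labelling, including a random one. Thus an objective near $h(b)$ is no evidence of a mixture in the data.

The results have limits. The constant $K_0$ is very large, and we have not optimized it. For $3\le K<K_0$, Proposition 3 determines the worst case for $N\ge K$ only up to a constant factor. The lower bound needs $d\ge N-1$. Finally, we prove that the partition exists and make no claim about the time needed to find it.

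## 4. Conclusion

For every sufficiently large fixed $K$, the regular simplex is asymptotically the hardest dataset for jointly clustering and training $K$ linear classifiers, whatever the convex margin loss and the regularization. Two questions remain: the smallest valid $K_0$, which is at least three, and whether the simplex is exactly extremal when $K$ divides $N$.

# Appendix

## A. Proofs of the Results in Sections 2 and 3

### A.1. Few Models and the Simplex

*Proof of Lemma 2.* Ball's theorem gives $\zeta\in\mathbb C^d$ with $\|\zeta\|^2=\sum t_i^2$ and $|\zeta^\top z_i|\ge t_i$. Put $\psi_j=2\,\mathrm{Re}(e^{2\pi\mathrm ij/3}\zeta)$. For each $i$, one of the three numbers $e^{2\pi\mathrm ij/3}\zeta^\top z_i$ has argument in $[-\pi/3,\pi/3]$, and hence real part at least $t_i/2$. □

*Proof of Proposition 3.* For (1), divide $D$ evenly into $\lfloor K/3\rfloor$ groups and apply Lemma 2 to each.

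For (2), a part of finite cost lies in an open half-plane, so it has at most $N/2$ vertices. Both parts therefore consist of $N/2$ consecutive vertices. Such a part spans the angle $\pi-2\pi/N$ and has cost $\sin^{-2}(\pi/N)\ge N^2/\pi^2$. □

*Proof of the lower bounds in Theorems 4 and 5.* In the simplex, $\|z_S\|^2=|S|(N-|S|)/(N-1)$. Given a partition and models, let $t=\frac1N\sum_k\langle\theta_k,z_{S_k}\rangle$ be the mean margin. By Cauchy–Schwarz,
$$
N^2t^2\le\Big(\sum_k|S_k|\|\theta_k\|^2\Big)\sum_k\frac{N-|S_k|}{N-1}=\frac{N(K-1)}{N-1}\sum_k|S_k|\|\theta_k\|^2 .
$$
If each model covers its part, then $t\ge1$, which gives the bound on $\Phi_K$. In general, Jensen's inequality shows that the objective is at least $\ell(t)+bt^2$. This is at least $h(b)$, including when $t<0$, since then $\ell(t)\ge\ell(0)$. □

### A.2. Random Principal Submatrices

**Lemma 8.** *Let $S$ contain each $j$ independently with probability $\pi_j$, and suppose $\sum_j\pi_jv_jv_j^\top\preceq bI$ with $b>0$. There are weights $\delta_j\ge0$, depending on $S$, such that*
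$$
\Big\|\sum_{j\in S}y_jv_j\Big\|^2\le\sum_{j\in S}(2b+\delta_j)y_j^2\ \text{ for all }y,\qquad\mathbb E\,\delta(S)\le2\sum_j\pi_j\|v_j\|^2 .
$$

*Proof.* We may ignore zero vectors. Let $\chi_j$ indicate $j\in S$. Starting from $A_0=bI$, define
$$
\gamma_j=v_j^\top A_{j-1}^{-1}v_j,\qquad u_j=\pi_j-\frac{\chi_j}{1+\gamma_j},\qquad A_j=A_{j-1}+u_jv_jv_j^\top .
$$
If $\chi_j=0$, then $1+u_j\gamma_j=1+\pi_j\gamma_j$. If $\chi_j=1$, then $1+u_j\gamma_j\ge(1+\pi_j\gamma_j)/(1+\gamma_j)$. Both values are positive, so $A_j\succ0$ by induction. Conditionally on the past,
$$
\mathbb E\,\frac1{1+u_j\gamma_j}\le\frac{1-\pi_j+\pi_j(1+\gamma_j)}{1+\pi_j\gamma_j}=1 .
$$
The Sherman–Morrison formula reads
$$
A_j^{-1}=A_{j-1}^{-1}-\frac1{\gamma_j}\Big(1-\frac1{1+u_j\gamma_j}\Big)A_{j-1}^{-1}v_jv_j^\top A_{j-1}^{-1}.
$$
Hence $\mathbb EA_j^{-1}\preceq I/b$ for all $j$, and $\mathbb E\gamma_j\le\|v_j\|^2/b$.

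Positivity of the last matrix gives $\sum_{j\in S}v_jv_j^\top/(1+\gamma_j)\preceq2bI$. This is the first claim with $\delta_j=2b\gamma_j$. The second follows because $\gamma_j$ is independent of $\chi_j$. □

*Proof of Lemma 7.* Put $c=1/32$ and $\Sigma=\sum_{i,j}\pi_i\pi_jM_{ij}^2$. Fix a bipartition $J_1,J_2$ of the indices.

The vectors $v_j=(\sqrt{\pi_i}M_{ij})_{i\in J_1}$, for $j\in J_2$, satisfy $\sum\pi_jv_jv_j^\top\preceq c^2I$. Lemma 8 gives numbers $W_j=2c^2+\delta'_j$, determined by $S\cap J_2$, with $\mathbb E\,\delta'(S\cap J_2)\le2\Sigma$. It also shows that the matrix
$$
\big(\sqrt{\pi_i}\,M_{ij}/\sqrt{W_j}\big)_{i\in J_1,\ j\in S\cap J_2}
$$
has norm at most one.

Thus the vectors $u_i=(M_{ij}/\sqrt{W_j})_{j\in S\cap J_2}$ satisfy $\sum_{i\in J_1}\pi_iu_iu_i^\top\preceq I$. Condition on $S\cap J_2$ and apply Lemma 8 to them. Since $W_j\ge2c^2$, the resulting weights satisfy $\mathbb E\,\delta''(S\cap J_1)\le\Sigma/c^2$. For $y$ supported on $S$,
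$$
2\Big|\sum_{i\in J_1,\,j\in J_2}y_iM_{ij}y_j\Big|\le c\Big\|\sum_{i\in S\cap J_1}y_iu_i\Big\|^2+\frac1c\sum_{j\in S\cap J_2}W_jy_j^2\le\sum_{i\in S}(2c+\tilde\delta_i)y_i^2 .
$$
Here $\tilde\delta=c\delta''$ on $J_1$ and $\tilde\delta=\delta'/c$ on $J_2$, so $\mathbb E\,\tilde\delta(S)\le3\Sigma/c$.

Over all bipartitions, the sum inside the absolute value averages to $y^\top My/4$. Take $\delta$ to be twice the average of $\tilde\delta$. Since $4c=1/8$ and $6/c=192$, the lemma follows. □

### A.3. Heavy and Light Instances

**Constants.** We choose absolute constants in the following order.

- $R$ is large, and $C_*=2500+13C_1R$. Here $C_1$ is the constant of Lemma 13, which is independent of all these choices.
- $\alpha=2+192(2+8C_*)$ and $r=\lceil12\alpha\rceil$.
- $\eta>0$ is small in terms of $r$, and $\kappa=\eta^3/100$.
- $K_1$ is large in terms of $\eta$ and $r$.

Constants written $C$ depend on none of these choices. Constants written $C_r$ may depend on those in the first two items.

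Until the end of Proposition 14, we assume that $K\ge K_1$ and $N=Ks$, where the integer $s$ is large in terms of $K$. Put
$$
p=1/K,\qquad\beta=K/(K-1),\qquad\Lambda=\eta K .
$$
We have $\beta-1=\beta p$, $\beta^2\le2$, $p\le\eta$ and $\Lambda\ge256$. A set $S$ is *cheap* if $|S|=s$ and $B(S)\le(1-\kappa)s$.

**Lemma 9.** *For every $\epsilon>0$ there is an integer $q$ such that, for all large $s$, any $qs$ unit vectors contain a set $S$ of size $s$ with $B(S)\le(1+\epsilon)s$.*

*Proof.* Let $g$ be a standard Gaussian vector, and choose $t>0$ with $\mathbb P(g_1\ge t)=2/q$. The number of $i$ with $\langle g,z_i\rangle\ge t$ has mean $2s$ and is at most $qs$. It is therefore at least $s$ with probability at least $1/q$.

There are at most $(eq)^s$ sets of size $s$. For one of them, the convex set $\{g:\min_{i\in S}\langle g,z_i\rangle\ge t\}$ has Gaussian measure at least $(eq)^{-s-1}$. Its distance from the origin is $t\sqrt{B(S)}$, so its measure is at most $e^{-t^2B(S)/2}$. Hence $B(S)\le2(s+1)\log(eq)/t^2$. Finally, $t^2/(2\log q)\to1$ as $q\to\infty$. □

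**Lemma 10.** *Suppose $D$ has no cheap set. Then there are a partition $D=H\cup L$ and a vector $m\in[-\frac12,\frac12]^L$ with $\sum_im_i=0$ that have the following properties. Write $G$ for the Gram matrix of $L$, and put*
$$
E=G-I,\qquad\Gamma=\mathbf 1^\top G\mathbf 1+m^\top Gm+\|E\|_F^2 .
$$

*(a) $\|G\|\le\Lambda$ and $\|m\|^2\le\Gamma/8$.*

*(b) $|H|\le N/12$ and $|H|\le\max\{10s,\ 512\,\eta p\Gamma\}$.*

*(c) There are $\psi_1,\dots,\psi_5$ that together cover $H$, with $\sum_j\|\psi_j\|^2\le C\eta(|H|+p\Gamma)$.*

*Proof.* Let $X\succeq0$ maximize
$$
\sum_{i\in D}\min\{1,z_i^\top Xz_i\}-\Lambda\operatorname{tr}X .
$$
Put $\gamma_i=z_i^\top Xz_i$, $H=\{i:\gamma_i\ge1\}$, $L=D\setminus H$ and $\sigma=\sum_{i\in L}\gamma_i$.

Adding a small multiple of $uu^\top$ to $X$ shows that $\sum_{i\in L}\langle u,z_i\rangle^2\le\Lambda\|u\|^2$. Thus $\|G\|\le\Lambda$. Comparison with $X=0$ gives $\Lambda\operatorname{tr}X\le|H|+\sigma$. Let $\xi\sim\mathcal N(0,X)$.

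*Case 1: $|H|<\eta^2\sigma$.* Then $|H|\le N/12$ and $\operatorname{tr}X\le2\sigma/\Lambda$. For $i\in L$, let $a_i=\sin\langle\xi,z_i\rangle$. We have $\mathbb E\|a\|^2\le\sigma$ and
$$
\mathbb E\Big\langle\xi,\sum_{i\in L}a_iz_i\Big\rangle=\sum_{i\in L}\gamma_ie^{-\gamma_i/2}\ge\frac\sigma2 .
$$
By Cauchy–Schwarz, $\mathbb E\,a^\top Ga\ge\sigma^2/(4\operatorname{tr}X)\ge\Lambda\sigma/8$. So some outcome has $a^\top Ga\ge\Lambda(\sigma+\|a\|^2)/16$.

Let $\bar a$ be the mean of the entries of this $a$, and put $m=(a-\bar a\mathbf 1)/4$. Then $a^\top Ga\le32\Gamma$, so $\sigma+\|a\|^2\le512\Gamma/\Lambda$. It follows that $\|m\|^2\le32\Gamma/\Lambda\le\Gamma/8$ and $|H|\le512\eta p\Gamma$. Lemma 2 now gives (c).

*Case 2: $|H|\ge\eta^2\sigma$.* Take $m=0$. Here $\operatorname{tr}X\le2|H|/(\eta^3K)$. Each instance of $H$ is missed by both models $\pm\xi/\eta$ with probability at most $\eta$. Cover the missed instances using Lemma 2. The expected total squared norm of the five models is at most
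$$
2\operatorname{tr}X/\eta^2+12\eta|H|\le13\eta|H|,
$$
which proves (c).

For (b), it suffices to show $|H|\le10s$. Suppose otherwise. The model $\xi$ covers each instance of $H$ with probability at least $0.15$, and $\mathbb P(\|\xi\|^2>20\operatorname{tr}X)\le0.05$. Hence some $\psi$ with $\|\psi\|^2\le40|H|/(\eta^3K)$ covers a set $U$ of size at least $|H|/10>s$.

There is no cheap set, so $\|\psi\|^2>s/2$. This forces $|H|>\eta^3N/80$, and therefore $|U|\ge\eta^3Ks/800$. Also $\|\psi\|^2\le Ws$, where $W=40/\eta^3$.

Let $u=\psi/\|\psi\|$. Fewer than $s$ instances have $\langle u,z_i\rangle\ge\sqrt{2/s}$, again because there is no cheap set. The other instances of $U$ have projections on $u^\perp$ of squared norm at least $1-2/s$. Apply Lemma 9, with $\epsilon=\kappa/2$, to the normalized projections. For large $K_1$ and $s$, we obtain $\theta'\perp u$ that covers $s$ instances of $U$ and has $\|\theta'\|^2\le(1+\kappa)s$.

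The model $(\psi+W\theta')/(W+1)$ covers the same instances. Its squared norm is at most
$$
(1+\kappa)\frac W{W+1}\,s\le(1+\kappa)(1-2\kappa)s\le(1-\kappa)s .
$$
These instances form a cheap set, a contradiction. □

### A.4. Partitioning the Light Instances

We keep the objects of Lemma 10 and write $n=|L|$. From $\|G\|\le\Lambda$ we get
$$
\|E\|\le\Lambda,\qquad\sum_jE_{ij}^2\le\Lambda\ \text{ for each }i,\qquad\|G\mathbf 1\|^2+\|Gm\|^2\le\Lambda\Gamma.\tag{2}
$$
The first step is a deterministic bound for one cluster.

**Lemma 11.** *Let $M$ be symmetric with zero diagonal and $M\le E$ entrywise. Suppose that (1) holds on $S\subseteq L$. Put $F=\{i\in S:\delta_i\le1/8\}$, let $\rho_i=p+\sum_{j\in S}M_{ij}$ for $i\in S$, and let*
$$
Q=\max_{a\in\mathbb R^F}\big[2\cdot\mathbf 1^\top a-\|a\|^2-a^\top Ma\big].
$$
*Then $|S\setminus F|\le8\delta(S)$ and*
$$
B(F)\le Q\le\beta|S|-\beta^2\sum_{i\in S}\rho_i+2\beta^2\|\rho\|^2+2\delta(S).
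$$

*Proof.* The first claim is immediate. Duality for the hard-margin problem gives
$$
B(F)=\sup_{a\in\mathbb R^F,\ a\ge0}\big[2\cdot\mathbf 1^\top a-a^\top Ga\big],
$$
which is at most $Q$ because $M\le E$.

Extend $a\in\mathbb R^F$ by zero to $S$, and write $a=\beta\mathbf 1+y$. Since $\beta-1=\beta p$, the expression maximized in $Q$ equals
$$
\beta|S|-\beta^2\sum_{i\in S}\rho_i-2\beta\,y^\top\rho-\|y\|^2-y^\top My .
$$
We have $y_i=-\beta$ on $S\setminus F$, so (1) gives $-y^\top My\le\frac14\|y\|^2+\beta^2\delta(S)$. To finish, use $-2\beta y^\top\rho-\frac34\|y\|^2\le\frac43\beta^2\|\rho\|^2$. □

**The random partition.** Declare between $16$ and $16+2^{r+1}$ models *plain*, so that the number of other models is divisible by $2^{r+1}$. Call the others *tilted*, and divide them equally among the types $(c,\varsigma)\in\{\pm1\}^r\times\{\pm1\}$.

Draw independent standard Gaussian vectors $g_1,\dots,g_r$, and give $i\in L$ the code $c(i)=(\operatorname{sign}\langle g_j,z_i\rangle)_{j\le r}$. Define
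$$
\omega_{ik}=\begin{cases}1&\text{if }k\text{ is plain},\\ 2^r(1+\varsigma m_i)\,\mathbb 1[c(i)=c]&\text{if }k\text{ has type }(c,\varsigma).\end{cases}
$$
Then $\sum_k\omega_{ik}=K$ and $\omega_{ik}\le2^{r+1}$. Given the codes, assign the instances independently, placing $i$ in $S_k$ with probability $p\omega_{ik}$.

For plain models use $M=E$. For tilted models use $M_{ij}=\min\{E_{ij},1/(2\alpha)\}$. In the latter case, $\Delta=E-M$ satisfies $0\le\Delta_{ij}\le2\alpha E_{ij}^2$. Its row sums are at most $2\alpha\Lambda$, and its total sum is at most $2\alpha\Gamma$. Hence
$$
\|M\|\le C_r\Lambda,\qquad\|\Delta\mathbf 1\|^2\le C_r\Lambda\Gamma.\tag{3}
$$

Since $p\Lambda=\eta$ is small, Lemma 7 applies to every cluster, conditionally on the codes. We make one modification. Sixteen plain models are arranged in eight *absorbing pairs*. For each pair, we apply Lemma 7 to the union of its two clusters, with $\pi_i=2p$, and use the resulting weights for both clusters.

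Let $F_k$ and $Q_k$ be given by Lemma 11. Let $V=\bigcup_k(S_k\setminus F_k)$ be the set of discarded instances.

**Lemma 12.** *The random partition has the following properties.*

*(a) $\mathbb E\big[\sum_kQ_k+C_*|V|\big]\le\beta n-p\Gamma/6$.*

*(b) Each plain model has $\mathbb E[\|\rho\|^2+\delta(S_k)]\le Cp^2\Gamma$.*

*(c) With probability at least $1-C_KN^{-1/3}$, every cluster has size at most $pn+N^{2/3}$.*

*Proof.* Fix $k$ and write $\omega_i=\omega_{ik}$. Since $M$ has zero diagonal, conditionally on the codes we have
$$
\begin{aligned}
\mathbb E\sum_{i\in S_k}\rho_i&=p^2\big(\mathbf 1^\top\omega+\omega^\top M\omega\big),\\
\mathbb E\|\rho\|^2&\le p^3\|\omega\|_\infty\|\mathbf 1+M\omega\|^2+p^2\sum_{i,j}\omega_i\omega_jM_{ij}^2 .
\end{aligned}\tag{4}
$$
Put $Y_k=Q_k+C_*|S_k\setminus F_k|-\beta|S_k|$.

*Plain models.* Here $\mathbf 1+M\omega=G\mathbf 1$, so (2), (4) and Lemma 7 give (b). The first expression in (4) is $p^2\mathbf 1^\top G\mathbf 1\ge0$. By Lemma 11, the plain models together contribute at most $C_rp^2\Gamma\le p\Gamma/30$ to $\sum_k\mathbb EY_k$.

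*Tilted models.* Lemmas 7 and 11, Eq. (4) and the choice of $\alpha$ give
$$
\mathbb E[Y_k\mid\omega]\le-\beta^2p^2\Big[\mathbf 1^\top\omega+\sum_{i\ne j}\omega_i\omega_j\big(M_{ij}-\alpha M_{ij}^2\big)\Big]+C_rp^3\|\mathbf 1+M\omega\|^2.\tag{5}
$$
Put $w=\mathbf 1+\varsigma m$ and $\tau(x)=(1+\frac2\pi\arcsin x)^r$. Two standard Gaussians with correlation $x$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin x$. Consequently,
$$
\mathbb E\,\omega_i=w_i,\qquad\mathbb E\,\omega_i\omega_j=w_iw_j\,\tau(G_{ij}).
$$

We claim that, for $x\in[-1,1]$ and $\mu=\min\{x,1/(2\alpha)\}$,
$$
(\mu-\alpha\mu^2)\,\tau(x)\ge x+x^2/2.\tag{6}
$$
There are three cases, each using $\frac2\pi|\arcsin x|\ge|x|/2$ and $r\ge12\alpha$.

- If $x=-u\le0$, then $(1+\alpha u)\tau(-u)\le(1+\alpha u)(1-u/2)^r\le1-u/2$. Multiply by $-u$.
- If $0<x\le1/(2\alpha)$, then $(1-\alpha x)\tau(x)\ge1-\alpha x+rx/4\ge1+x/2$. Multiply by $x$.
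- If $x>1/(2\alpha)$, the left side of (6) is at least $\frac1{4\alpha}\cdot\frac{rx}2\ge\frac32x$.

Take the expectation of the bracket in (5), apply (6), and average over $\varsigma$. The average of $w_iw_j$ is $1+m_im_j\ge3/4$. The result is therefore at least
$$
n+\mathbf 1^\top E\mathbf 1+m^\top Em+\tfrac38\|E\|_F^2\ \ge\ \tfrac38\Gamma-\|m\|^2\ \ge\ \Gamma/4 .
$$

It remains to bound the last term of (5). The power series of $\tau$ has nonnegative coefficients with sum $2^r$, and its constant term is $1$. By Schur's inequality for Hadamard products, every positive integer entrywise power of $G$ has norm at most $\|G\|$. Hence
$$
\|\operatorname{Cov}(\omega)\|\le C_r\Lambda.\tag{7}
$$
Now write
$$
\mathbf 1+M\omega=G\mathbf 1+\varsigma(Gm-m)-\Delta w+M(\omega-w).
$$
The first three terms have squared norm at most $C_r\Lambda\Gamma$, by (2), (3) and Lemma 10(a). The fourth has expected squared norm at most $\|\operatorname{Cov}(\omega)\|\,\|M\|_F^2\le C_r\Lambda\Gamma$.

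So the average of $\mathbb EY_k$ over the tilted models is at most $-p^2\Gamma(1/4-C_r\eta)$. At least $0.9K$ models are tilted, so they contribute at most $-p\Gamma/5$. Adding the plain models proves (a).

*Sizes.* Since $\sum m_i=0$, every cluster has mean size $pn$. By (7), the variance of its size is at most $C_KN$. Chebyshev's inequality gives (c). □

### A.5. Absorbing the Remaining Instances

**Lemma 13.** *For every outcome, the sixteen absorbing models can be given parameters $\hat\theta_k$ such that $\hat\theta_k$ covers $F_k$ and the sixteen together cover $V\cup H$. Moreover, $\|\hat\theta_k\|^2=Q_k+e_k$, where $Q_k\le\frac43|F_k|$, $e_k\ge0$ and*
$$
\sum_ke_k\le C_1R|V|+Z .
$$
*Here $Z\ge0$ is a random variable with $\mathbb EZ\le C(\eta+1/R)\,p\Gamma+C\eta|H|$.*

*Proof.* *A pair can simulate any model.* Let $\{k,k'\}$ be an absorbing pair. By (1), the Gram matrix of $F_k\cup F_{k'}$ has spectrum in $[3/4,5/4]$. Let $P_k$ be the projection on the span of $\{z_i:i\in F_k\}$. Then
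$$
P_k\preceq\tfrac43\sum_{i\in F_k}z_iz_i^\top,\qquad T:=2I-P_k-P_{k'}\succeq\tfrac13I.\tag{8}
$$
Let $\theta_k$ be the vector in this span with $\langle\theta_k,z_i\rangle=1$ for all $i\in F_k$. Since $M=E$, we have $\|\theta_k\|^2=\mathbf 1^\top G_{F_k}^{-1}\mathbf 1=Q_k\le\frac43|F_k|$.

Given any target $\phi$, put $v=T^{-1}(2\phi-\theta_k-\theta_{k'})$ and
$$
\hat\theta_k=\theta_k+(I-P_k)v,\qquad\hat\theta_{k'}=\theta_{k'}+(I-P_{k'})v .
$$
Each model still covers its own set $F_k$ or $F_{k'}$. Their average is $\phi$, so together they cover everything that $\phi$ covers. By orthogonality, $e_k,e_{k'}\ge0$ and
$$
e_k+e_{k'}=v^\top Tv\le3\|2\phi-\theta_k-\theta_{k'}\|^2.\tag{9}
$$

*Each model is close to a cluster sum.* Let $u_k=\theta_k-\beta z_{S_k}$. For $i\in F_k$ we have $\langle u_k,z_i\rangle=-\beta\rho_i$, so (8) gives $\|P_ku_k\|^2\le C\|\rho\|^2$. Also $(I-P_k)u_k=-\beta(I-P_k)z_{S_k\setminus F_k}$, and (1) gives
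$$
\|z_{S_k\setminus F_k}\|^2\le\sum_{i\in S_k\setminus F_k}\big(\tfrac98+\delta_i\big)\le10\,\delta(S_k).
$$
By Lemma 12(b), $\mathbb E\|u_k\|^2\le Cp^2\Gamma\le C\eta p\Gamma$.

Number the pairs $j=1,\dots,8$, and let $b_j=\frac\beta2(z_{S_k}+z_{S_{k'}})$ for pair $j$. By (9), any targets $\phi_1,\dots,\phi_8$ give
$$
\sum_ke_k\le C\sum_j\|\phi_j-b_j\|^2+C\sum_k\|u_k\|^2.\tag{10}
$$

*Targets for $H$.* Let $P_H$ be the projection on the span of $\{z_i:i\in H\}$. For $j\le5$, put $\phi_j=(I-P_H)b_j+\psi_j$, with $\psi_j$ from Lemma 10(c). These targets cover $H$. The clusters of a pair together contain each light instance independently with probability $2p$, and $P_H$ is not random. Therefore
$$
\mathbb E\|P_Hb_j\|^2\le C\Big(p^2\|z_L\|^2+p\sum_{i\in L}\|P_Hz_i\|^2\Big)\le C\big(p^2\Gamma+p\Lambda|H|\big).
$$
It follows that $\mathbb E\sum_{j\le5}\|\phi_j-b_j\|^2\le C\eta(p\Gamma+|H|)$.

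*Targets for $V$.* Apply Lemma 2 to $V$ with $t_i=1+\max_{j\ge6}|\langle b_j,z_i\rangle|$, and call the resulting vectors $\psi_6,\psi_7,\psi_8$. The targets $\phi_j=b_j+\psi_j$ cover $V$, and $\sum_{j\ge6}\|\phi_j-b_j\|^2\le12\sum_{i\in V}t_i^2$.

Let $\chi_{lj}$ indicate that instance $l$ is assigned to pair $j$, and put $f_{ij}=\sum_l(\chi_{lj}-2p)E_{il}$. Then
$$
\langle b_j,z_i\rangle=\beta p(G\mathbf 1)_i+\tfrac\beta2(\chi_{ij}-2p)+\tfrac\beta2f_{ij}.
$$
The set $V$ depends on the $f_{ij}$, so we use the pointwise bound $f^2\le R+f^4/R$. It gives
$$
\sum_{i\in V}t_i^2\le C\Big(R|V|+p^2\|G\mathbf 1\|^2+\frac1R\sum_{i\in L}\sum_{j\ge6}f_{ij}^4\Big).
$$
By (2), $p^2\|G\mathbf 1\|^2\le\eta p\Gamma$. With $\nu_i=\sum_lE_{il}^2\le\Lambda$, independence gives
$$
\mathbb Ef_{ij}^4\le2p\nu_i+3(2p\nu_i)^2\le3p\nu_i,
$$
and $\sum_i\nu_i\le\Gamma$. Substitute these bounds in (10), and let $Z$ collect all terms other than the multiple of $R|V|$. □

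### A.6. Proofs of Theorems 4–6

**Proposition 14.** *If $D$ has no cheap set, then*
$$
\Phi_K(D)\le\frac{N^2}{K-1}-c_KN\big(|H|+\Gamma\big)+C_KN^{5/3}.
$$

*Proof.* Let $Y=\sum_kQ_k+C_*|V|+13Z\ge0$. For large $R$ and small $\eta$, Lemmas 12 and 13 give
$$
\mathbb EY\le\beta n-p\Gamma/8+|H|/6\le2N .
$$
Conditioning on the event of Lemma 12(c) increases this mean by a factor of at most $1+C_KN^{-1/3}$. We may therefore fix an outcome with
$$
\max_k|S_k|\le s':=pn+N^{2/3},\qquad Y\le\beta n-p\Gamma/8+|H|/6+C_KN^{2/3}.\tag{11}
$$
For large $s$ we have $\frac{11}{12}s\le s'\le\frac43s$ and $|V|\le3N/C_*\le N/12$. The number $u=|V|+|H|$ of remaining instances is thus at most $N/6$.

*Case 1: $u\le11s$.* Give $F_k$ to model $k$. Give each remaining instance to an absorbing model that covers it. Write $e=\sum_ke_k$. Each absorbing model has squared norm at most $\frac43s'+e$, and $u\le12s'$. Hence
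$$
\begin{aligned}
\Phi_K(D)&\le s'\Big(\sum_kQ_k+e\Big)+u\big(\tfrac43s'+e\big)\\
&\le s'\Big(\sum_kQ_k+\tfrac43u+13e\Big)\le s'\big(Y+\tfrac43|H|\big).
\end{aligned}
$$

*Case 2: $u>11s$.* Choose $\lceil u/s\rceil\le2u/s\le K/3$ disjoint triples of models. Give each triple its own three sets $F_k$ and at most $s$ of the remaining instances. A triple then has at most $5s$ instances, so by Lemma 2 it contributes at most $100s^2$. The other models keep their sets $F_k$. This gives
$$
\Phi_K(D)\le s'\Big(\sum_kQ_k+220u\Big).
$$
By Lemma 10(b), either $|H|\le10s$, in which case $u\le11|V|$, or $u\le|V|+512\eta p\Gamma$. Either way, $\Phi_K(D)\le s'(Y+p\Gamma/16)$ for small $\eta$.

In both cases, (11) yields
$$
\Phi_K(D)\le pn\Big(\beta n+\tfrac32|H|-\tfrac1{16}p\Gamma\Big)+C_KN^{5/3}.
$$
On the other hand,
$$
\frac{N^2}{K-1}=p\beta(n+|H|)^2\ge pn\big(\beta n+2|H|\big).
$$
Subtracting and using $n\ge11N/12$ proves the claim. □

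*Proof of the upper bound in Theorem 4.* Take $K_1\ge1+2/\kappa$ and $K_0=\lceil K_1+4K_1^2/\kappa\rceil$. If $N$ is bounded in terms of $K$, Proposition 3 gives the claim after enlarging $C_K$.

Otherwise, add fewer than $K$ duplicate instances so that $N=Ks$. This cannot decrease $\Phi_K$, and it changes $N^2/(K-1)$ by $O_K(N)$. Note that
$$
\frac{N^2}{K-1}=\Big(K+1+\frac1{K-1}\Big)s^2 .
$$
Repeatedly remove a cheap set and give it a model of its own. Stop when $K_1$ models remain or when no cheap set remains. After $q$ removals there are $K-q$ models and $(K-q)s$ instances, so $s$ does not change. There are three possibilities.

- If $q=0$, Proposition 14 gives the theorem.
- If $q\ge1$ and $K-q>K_1$, apply Proposition 14 to the remainder. Up to an error $C_KN^{5/3}$, the total cost is at most
$$
\Big(q(1-\kappa)+K-q+1+\frac1{K_1-1}\Big)s^2\le\Big(K+1-\frac\kappa2\Big)s^2 .
$$
- If $K-q=K_1$, cover the remainder using Lemma 2. The total cost is at most
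$$
\big((K-K_1)(1-\kappa)+4K_1^2\big)s^2\le Ks^2 .
$$

In the last two cases, the displayed cost is below $N^2/(K-1)$ by at least $c_KN^2$. □

*Proof of the upper bound in Theorem 5.* Take a partition attaining $\Phi_K(D)$, and multiply all its separators by $t\ge0$. Every margin is then at least $t$, so the objective is at most $\ell(t)+\lambda t^2\Phi_K(D)/N$. Minimizing over $t$ gives
$$
\mathrm{OPT}_K(D)\le h\big(\lambda\Phi_K(D)/N\big).
$$
By Theorem 4, the argument of $h$ is at most $(1+C_KN^{-1/3})b$. The function $h$ is non-decreasing, and $h(\gamma b)\le\gamma h(b)$ for $\gamma\ge1$ because $\ell\ge0$. □

*Proof of Theorem 6.* If $\epsilon$ exceeds a suitable constant $c_K$, take $L=\emptyset$. Otherwise $N$ is large, since $\epsilon\ge N^{-1/3}$, and the hypothesis excludes the last two cases in the proof of Theorem 4. The padded dataset therefore has no cheap set, and Proposition 14 gives $|H|+\Gamma\le C_K\epsilon N$. By definition,
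$$
\Gamma\ge\|z_L\|^2+\sum_{i\ne j\in L}\langle z_i,z_j\rangle^2 .
$$
Deleting the added duplicates from $L$ changes $\|z_L\|$ by less than $K$ and does not increase the last sum. This proves the theorem. □
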